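# A Complexity Trichotomy for Fuzzy Stable Models with Gödel, Łukasiewicz and Product Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Wang defined stable models of fuzzy propositional formulas, worked with ten standard operators, and noted that deciding the existence of a stable model is $\Sigma_2^P$-hard. We determine how far this lower bound can be raised for formulas with rational constants. For every selection of the ten operators that includes Gödel conjunction, Gödel implication and standard negation, the problem is complete for one of three classes: $\Sigma_2^P$, the existential theory of the reals with an NP oracle, or the existential–universal theory of the reals. The third case already arises when the product is admitted in the bodies of disjunctive Łukasiewicz programs. We also show that, together with the Gödel operators and standard negation, any two distinct smooth Archimedean t-norms make the problem hard for the third class.

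## 1 Introduction

Fuzzy answer set programming (FASP) combines default reasoning with truth degrees in $[0,1]$. Lee and Wang [2025] extended its reduct-based semantics from rules to arbitrary propositional formulas, in which operators from different families may be mixed. Their example of trust in a social network uses this freedom: trust propagates by the product t-norm, and distrust accumulates by the Łukasiewicz t-conorm. To run the example they had to replace the product, which the solver fasp2smt [Alviano and Peñaloza, 2015] did not support.

Lee and Wang observe that the existence of a stable model is $\Sigma_2^P$-hard, by the correspondence with fuzzy equilibrium logic. For piecewise linear operators this is the right level [Schockaert *et al.*, 2012]. We know of no earlier completeness result for formulas with product operators.

We settle the question for the ten operators of Lee and Wang, assuming that Gödel conjunction, Gödel implication and standard negation are available. There are three cases.

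- Without product operators, the problem is $\Sigma_2^P$-complete.
- With one product operator and no further operator except possibly the maximum, it is complete for $\exists\mathbb R^{\rm NP}$. Finding a model requires real algebra, but its stability can be delegated to a Boolean oracle.
- In every other case it is complete for $\exists\forall\mathbb R$.

These classes are not known to be distinct, so any separation between the cases is conditional.

The cases are not determined by the definable truth functions. The product t-conorm is definable from the product t-norm by De Morgan's law, yet admitting it as a connective moves the problem from the second case to the third. The reason is that the reduct turns negated subformulas into constants. The dividing line is whether a single change of scale makes all operators *outside* negation piecewise linear. Our classification therefore allows different operators inside and outside negation.

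Section 2 recalls the semantics and the complexity classes. Section 3 states the trichotomy and the two propositions behind it. Section 4 treats programs and other t-norms, and Section 5 draws consequences. Sections 6 and 7 discuss earlier work and conclude. The proofs for Sections 3 and 4 are in the appendix.

## 2 Preliminaries

### 2.1 Review: Stable Models of Fuzzy Formulas

Formulas are built from atoms and numeric constants by fuzzy operators. Throughout, constants are rational numbers in $[0,1]$, written in binary. The *standard operators* are the following ten [Lee and Wang, 2025, Figure 1].

| Kind | Operators |
|---|---|
| conjunctions | $x\otimes_m y=\min(x,y)$, $\quad x\otimes_l y=\max(x+y-1,0)$, $\quad x\otimes_p y=xy$ |
| disjunctions | $x\oplus_m y=\max(x,y)$, $\quad x\oplus_l y=\min(x+y,1)$, $\quad x\oplus_p y=x+y-xy$ |
| negation | $\neg_s x=1-x$ |
| implications | $x\to_r y=1$ if $x\le y$ and $y$ otherwise, $\quad x\to_s y=\max(1-x,y)$, $\quad x\to_l y=\min(1-x+y,1)$ |

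More generally, a conjunction may be any t-norm and a disjunction any t-conorm. The only negation we use is $\neg_s$. We abbreviate $\neg_s$ as $\neg$ and $\to_r$ as $\to$.

An interpretation $I$ maps the atoms of a formula $F$ into $[0,1]$ and gives $F$ a value $v_I(F)$. It is a *model* of $F$ if $v_I(F)=1$. The *reduct* $F^I$ is defined recursively:

- $F^I=F$ if $F$ is an atom or a constant;
- $(\neg G)^I$ is the number $v_I(\neg G)$;
- $(G\odot H)^I=(G^I\odot H^I)\otimes_m v_I(G\odot H)$ for binary $\odot$.

A *witness* against $I$ is a model $J$ of $F^I$ such that $J\le I$ pointwise and $J\ne I$. A model is *stable* if there is no witness against it.

A *rule* is a formula $G\to H$, with body $G$ and head $H$. A *program* is a $\otimes_m$-conjunction of rules whose bodies and heads contain no implication. If $I$ satisfies $G\to H$, then $J$ satisfies its reduct iff $v_J(G^I)\le v_J(H^I)$. In particular, every $I$ satisfies the *choice rule* $\neg\neg p\to p$, and its reduct forces a witness to agree with $I$ on $p$.

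### 2.2 Review: Complexity Classes over the Reals

The classes $\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce to the truth of existential and of existential–universal sentences, respectively, over the ordered field of reals. All reductions are polynomial-time many-one reductions. We call a relation or function *semialgebraic* if it is definable by a Boolean combination of polynomial inequalities with integer coefficients.

**Definition 1.** A language $K$ is in $\exists\mathbb R^{\rm NP}$ if there are a polynomial $q$ and languages $K_1\in\exists\mathbb R$ and $K_2\in{\rm coNP}$ such that
$$w\in K\iff (w,z)\in K_1\cap K_2\ \text{ for some } z\in\{0,1\}^{q(|w|)}.$$

This is $\exists\mathbb R$ with an NP oracle on binary strings, in the sense of Meer and Wurm [2025]: the string $z$ lists the queries, their answers, and certificates for the positive answers. We use only Definition 1. We have
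$$\Sigma_2^P\cup\exists\mathbb R\ \subseteq\ \exists\mathbb R^{\rm NP}\ \subseteq\ \exists\forall\mathbb R\ \subseteq\ {\rm PSPACE}.$$

Besides textbook facts about linear inequalities [Schrijver, 1986], we rely on two results.

**Fact 1** [D'Costa *et al.*, 2021; Schaefer and Štefankovič, 2024]. *For integer polynomials $f$ whose degree is bounded by a suitable constant, deciding $\exists\mathbf y\in[0,1]^m\ f(\mathbf y)\le0$ is $\exists\mathbb R$-complete, and deciding $\exists\mathbf x\in[0,1]^n\ \forall\mathbf y\in[0,1]^m\ f(\mathbf x,\mathbf y)>0$ is $\exists\forall\mathbb R$-complete.*

**Fact 2** [Basu *et al.*, 2006, Theorem 14.16]. *A formula $\exists\mathbf x\forall\mathbf y\,\varphi(t,\mathbf x,\mathbf y)$ of length $n$, where $\varphi$ is quantifier-free with integer polynomials of degree at most four, is equivalent to a quantifier-free formula in $t$ whose polynomials have integer coefficients of bit length $2^{n^{O(1)}}$.*

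## 3 Classification and Examples

### 3.1 The Trichotomy

Let $\mathcal B=\{\otimes_m,\to_r,\neg_s\}$, and let $\mathcal B\subseteq\mathcal P\subseteq\mathcal A$ be finite sets of operators.

**Definition 2.** An instance of ${\rm Stable}(\mathcal P,\mathcal A)$ is a formula over $\mathcal A$ in which every operator occurring outside the scope of a negation belongs to $\mathcal P$. The question is whether it has a stable model. We write ${\rm Stable}(\mathcal A)$ when $\mathcal P=\mathcal A$.

Put $\mathcal G=\mathcal B\cup\{\oplus_m\}$ and
$$\mathcal L_1=\mathcal G\cup\{\otimes_l,\oplus_l,\to_s,\to_l\},\qquad \mathcal L_2=\mathcal G\cup\{\otimes_p\},\qquad \mathcal L_3=\mathcal G\cup\{\oplus_p\}.$$

**Theorem 1.** *Let $\mathcal B\subseteq\mathcal P\subseteq\mathcal A$ be sets of standard operators. Then ${\rm Stable}(\mathcal P,\mathcal A)$ is*

- *(a) $\Sigma_2^P$-complete if $\mathcal A\subseteq\mathcal L_1$;*
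- *(b) $\exists\mathbb R^{\rm NP}$-complete if $\mathcal A\not\subseteq\mathcal L_1$ and $\mathcal P$ is contained in one of $\mathcal L_1,\mathcal L_2,\mathcal L_3$;*
- *(c) $\exists\forall\mathbb R$-complete if $\mathcal P$ is contained in none of them.*

Of the 128 selections with $\mathcal P=\mathcal A$, there are 32 in case (a), 4 in case (b), and 92 in case (c).

**Example 1.** The rule $(\neg p\otimes_p\neg p)\to p$ has one stable model, given by $p=(1-p)^2$, that is, $p=(3-\sqrt5)/2$. So in case (b) one cannot simply guess a rational stable model.

**Example 2.** The formulas $q\to_s s$ and $\neg(q\otimes_m\neg s)$ have the same truth function. Let $I(q)=I(s)=1$ and $J(s)=0$. Under $J$, the reduct of the first has value $1-J(q)$, while the reduct of the second is the constant $1$. Thus $\to_s$ makes complementation available inside the minimality check. Accordingly, $\mathcal B\cup\{\otimes_p\}$ is in case (b) and $\mathcal B\cup\{\otimes_p,\to_s\}$ is in case (c), although the two sets define the same truth functions.

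**Example 3.** Łukasiewicz formulas in which products are allowed only under negation are in case (b). Allowing $\otimes_p$ everywhere gives case (c).

### 3.2 Operators with a Common Scale

**Definition 3.** A *scale* is a continuous, strictly monotone map $g:[0,1]\to[0,\infty]$. It is *admissible* if $g$, restricted to where it is finite, or $e^{-g}$ is semialgebraic. A binary operator $\odot$ is *linear in $g$* if the relation $z=x\odot y$ is a Boolean combination of inequalities between sums of the quantities $g(x),g(y),g(z),g(0),g(1)$. The sums may contain repetitions and are computed in $[0,\infty]$.

The operators $\otimes_m,\oplus_m,\to_r$ are linear in every scale. The binary operators of $\mathcal L_1$, $\mathcal L_2$ and $\mathcal L_3$ are linear in the admissible scales $x$, $-\ln x$ and $-\ln(1-x)$, respectively.

**Proposition 1.** *If all operators in $\mathcal A$ are semialgebraic, then ${\rm Stable}(\mathcal P,\mathcal A)$ is in $\exists\forall\mathbb R$. If, in addition, all binary operators in $\mathcal P$ are linear in one admissible scale, it is in $\exists\mathbb R^{\rm NP}$. If $\mathcal A\subseteq\mathcal L_1$, it is in $\Sigma_2^P$.*

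The second claim is the substantial one, because a Boolean oracle cannot be handed the real numbers in a model. We hand it a cone with short integer generators that contains the rescaled truth values of all subformulas. The oracle certifies that no point of the cone admits a witness. An existential sentence then says that some model has its values in the cone.

### 3.3 Universal Quantification over Truth Values

A *$\mathcal P$-term* is built from variables and constants by the conjunctions and disjunctions in $\mathcal P$. If $\mathcal P$ contains $\to_s$ or $\to_l$, the operation $t\mapsto1-t$ is allowed too. A *$\mathcal P$-system* is a finite set of inequalities $t\le t'$ between $\mathcal P$-terms, with variables ranging over $[0,1]$. An equation stands for two inequalities.

**Proposition 2.** *Suppose that $\mathcal P\supseteq\mathcal B$ contains*

- *(i) a conjunction or disjunction whose only idempotents are $0$ and $1$, and*
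- *(ii) a disjunction, or one of $\otimes_l,\to_s,\to_l$.*

*From a $\mathcal P$-system $\Theta(\mathbf x,\mathbf y)$ one can construct in polynomial time a formula over $\mathcal P$ that has a stable model iff, for some $\mathbf x$, the system has no solution $\mathbf y$.*

In case (c), $\mathcal P$-systems can define addition and multiplication, up to the symmetry $x\mapsto1-x$. This gives the lower bound.

## 4 Programs and Other T-Norms

### 4.1 Products in Rule Bodies

The lower bound $\exists\forall\mathbb R$ needs neither nested implications nor products in heads.

**Theorem 2.** *The existence of a stable model is $\exists\forall\mathbb R$-complete for programs in which every head is an atom, the constant $0$, or $p\oplus_l q$ for atoms $p,q$, and every body is built from atoms and the constants $0,\frac12,1$ by $\neg_s,\otimes_l,\oplus_l,\otimes_p$.*

Apart from $\otimes_p$ in bodies, these programs are in the input language of fasp2smt. All of their operators occur in the trust example of Lee and Wang.

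### 4.2 One T-Norm versus Two

An *additive generator* is a decreasing scale $g$ with $g(1)=0$. It generates the t-norm
$$x\otimes y=g^{-1}\bigl(\min(g(x)+g(y),\,g(0))\bigr).$$
These are exactly the continuous Archimedean t-norms [Klement *et al.*, 2000]. Call such a t-norm *smooth* if it has a generator that is $C^3$ with nowhere vanishing derivative on $(0,1)$. Call it *algebraic* if it has an admissible generator.

**Theorem 3.** *Let $\mathcal T$ be a finite set of continuous Archimedean t-norms.*

- *(a) If $\mathcal T$ consists of one algebraic t-norm, then ${\rm Stable}(\mathcal G\cup\mathcal T)$ is in $\exists\mathbb R^{\rm NP}$.*
- *(b) If $\mathcal T$ contains two distinct smooth t-norms, then ${\rm Stable}(\mathcal G\cup\mathcal T)$ is $\exists\forall\mathbb R$-hard, even for programs. It is $\exists\forall\mathbb R$-complete if, moreover, all members of $\mathcal T$ are algebraic.*

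**Example 4.** For rational $\lambda>0$, the Yager, Dombi and Hamacher t-norms are smooth and algebraic. Their generators are
$$(1-x)^\lambda,\qquad \Bigl(\frac{1-x}{x}\Bigr)^{\lambda},\qquad \ln\frac{\lambda+(1-\lambda)x}{x}.$$
Adding one of them to $\mathcal G$ gives a problem in $\exists\mathbb R^{\rm NP}$. Adding two distinct ones, however close their parameters, gives an $\exists\forall\mathbb R$-complete problem.

Smoothness cannot be dropped from (b) unless the two classes coincide. Generators with finitely many linear pieces and rational data give t-norms that are all linear in the scale $x$, so Proposition 1 applies to them.

## 5 Some Consequences

**Corollary 1.** *The problems in case (b) of Theorem 1 reduce to those in case (a) iff $\exists\mathbb R\subseteq\Sigma_2^P$. The problem of Theorem 2 reduces to those in case (b) iff $\exists\forall\mathbb R=\exists\mathbb R^{\rm NP}$.*

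This follows from completeness, since $\Sigma_2^P$ contains coNP and is closed under intersection and polynomially bounded existential quantification.

**Corollary 2.** *Under the assumptions of Theorem 1, the same classification holds for the following questions about a formula $F$: whether it has a $y$-stable model, with the rational threshold $y$ part of the input; whether some stable model gives a given atom $p$ at least a given rational value $c$; and whether it has a fuzzy equilibrium model (in the absence of strong negation).*

For the upper bounds, replace $F$ by $y\to F$, by $F\otimes_m\neg\neg(c\to p)$, and by $F$ itself, respectively. Then apply Theorems 1, 8 and 6 of Lee and Wang [2025]. For the lower bounds, take $y=1$ and $c=0$, and use their Theorem 6 again.

## 6 Other Related Work

The closest results are those of Schockaert *et al.* [2012] on fuzzy equilibrium logic, of Blondeel *et al.* [2014] on Łukasiewicz programs, and of Alviano and Peñaloza [2015] on head connectives. Their bounds lie within the polynomial hierarchy. Theorem 1(a) is essentially known from this work and from Sontag's [1985] theorem on real addition, and is included to complete the classification. The new results are cases (b) and (c) and Theorems 2 and 3.

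Our proofs adapt several known ideas.

- Saturation is due to Eiter and Gottlob [1995]. The FASP papers above use it, with rules that make atoms two-valued, to quantify over Boolean assignments. Proposition 2 makes only the saturating atom two-valued.
- Product logic with standard negation is known to define the Łukasiewicz connectives [Esteva *et al.*, 2001; Cintula, 2003]. Those definitions use negation and do not survive the reduct, so we give others.
- The cone certificate is in the spirit of Frank and Tardos [1987] and Fournier and Koiran [2000], who replace a real vector by short rational data with the same signs on many linear forms.
- Miltzow and Schmiermann [2024] obtain $\exists\mathbb R$-hardness by approximating multiplication with a curved constraint at a very small scale. They also note that multiplication alone becomes linear under logarithms. Theorem 3(b) uses their method under a quantifier alternation, with a curvature that need not be rational.

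## 7 Conclusion

For the selections of standard operators containing $\mathcal B$, the lower bound $\Sigma_2^P$ is optimal when no product operator is allowed. Otherwise it rises to $\exists\mathbb R^{\rm NP}$ or to $\exists\forall\mathbb R$, depending on the operators outside negation, and both bounds are matched. Theorem 2 uses disjunctive heads, and we do not know whether it holds when all heads are atoms or constants.

## A Proofs

### A.1 Proof of Proposition 1

Write $C(r_1,\dots,r_d)=\{\sum_i\lambda_ir_i:\text{all }\lambda_i>0\}$. For $d=0$ this is $\{0\}$.

**Lemma 1.** *Let $\Phi(u,w)$, with $u\in\mathbb R^N$, be a Boolean combination of homogeneous linear inequalities with integer coefficients. Let $U=\{u:\exists w\,\Phi(u,w)\}$. For every $u\in\mathbb R_{\ge0}^N\setminus U$ there are $d\le N$ vectors $r_1,\dots,r_d\in\mathbb N^N$, of bit length polynomial in $N+|\Phi|$, such that $C(r_1,\dots,r_d)$ contains $u$ and is disjoint from $U$.*

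*Proof.* Fixing the sign of each linear form writes $\Phi$ as a disjunction of systems $Mw+M'u\ge0$ in which some rows are strict. Each system has polynomial size.

By Motzkin's transposition theorem, such a system has no solution $w$ iff the cone $Y=\{y\ge0:y^{\top}M=0\}$ contains a vector $y$ such that

$(*)$ either $y^\top M'u<0$, or $y^\top M'u=0$ and $y$ is positive on a strict row.

The cone $Y$ is generated by integer vectors of polynomial bit length, by Cramer's rule. If a positive combination of generators satisfies $(*)$, then so does one of these generators. Indeed, if none of them has a negative product with $M'u$, then all their products are zero, and one of them is positive on a strict row.

Hence there is an integer $K\ge1$ of polynomial bit length such that membership of a vector $u$ in $U$ depends only on the signs of $c\cdot u$ for $c$ in
$$Z=\{c\in\mathbb Z^N:\|c\|_\infty\le K\}.$$

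Now fix $u\ge0$ outside $U$, and let
$$Q=\{v: c\cdot v\ge0\text{ for all }c\in Z\text{ with }c\cdot u\ge0\}.$$
This polyhedral cone contains $u$. It lies in $\mathbb R^N_{\ge0}$, because $Z$ contains the unit vectors. Each of its extreme rays is determined by $N-1$ independent equations $c\cdot v=0$ with $c\in Z$, and so contains a nonzero integer vector with entries at most $N!\,K^N$. By Carathéodory's theorem, $u\in C(r_1,\dots,r_d)$ for at most $N$ such vectors.

Let $c\in Z$. If $c\cdot u=0$, then $c\cdot r_i=0$ for all $i$. If $c\cdot u>0$, then $c\cdot r_i\ge0$ for all $i$, strictly for at least one. The negative case is symmetric. So every point of $C(r_1,\dots,r_d)$ has the same signs as $u$, and lies outside $U$. ∎

**Proof of Proposition 1.** Let $G_1,\dots,G_k$ list the subformulas of $F$ and the constants $0$ and $1$. For an interpretation $I$, write $a_G=v_I(G)$. Introduce an unknown $b_G\in[0,1]$ for each atom and for each subformula that occurs outside the scope of a negation. There is a witness against $I$ iff the following conditions are solvable:

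1. $b_p\le a_p$ for all atoms $p$, strictly for at least one;
2. $b_G=a_G$ if $G$ is a constant or a negation;
3. $b_G=\min(b_H\odot b_{H'},\,a_G)$ if $G=H\odot H'$;
4. $b_F=1$.

In condition 3 we use one further unknown for $b_H\odot b_{H'}$. For semialgebraic operators, the statement "there are values $a_G$ coming from a model for which 1–4 have no solution" is an existential–universal sentence of polynomial size. This proves the first claim.

*Linearizing the conditions.* Suppose that the binary operators of $\mathcal P$ are linear in the admissible scale $g$. Let a pair $(\alpha,\alpha')\in\mathbb R_{\ge0}^2$ *denote* $\alpha$ if $\alpha'=0$, and $\infty$ otherwise. A sum of pairs denotes the corresponding sum in $[0,\infty]$. The order on denoted values is a Boolean combination of homogeneous linear inequalities in the pairs.

A *profile* of $I$ is a vector $u\in\mathbb R^{2k}_{\ge0}$ whose $j$-th pair denotes $g(a_{G_j})$. Represent each unknown $b$ by a nonnegative pair denoting a value between $g(0)$ and $g(1)$. These values are exactly the range of $g$. Conditions 1–4 involve only operators of $\mathcal P$. They therefore become a formula $\Phi(u,w)$ of the form in Lemma 1, computable in polynomial time. For every profile $u$ of $I$, there is a witness against $I$ iff $u\in U=\{u:\exists w\,\Phi(u,w)\}$.

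*The certificate.* We claim that $F$ has a stable model iff there are $d\le2k$ vectors $r_i\in\mathbb N^{2k}$, of the bit length given by Lemma 1, such that $C=C(r_1,\dots,r_d)$ satisfies:

- (C1) some model of $F$ has a profile in $C$;
- (C2) $C\cap U=\emptyset$.

If both hold, the model in (C1) is stable. For the converse, apply Lemma 1 to a profile of a stable model.

The failure of (C2) is the satisfiability of a Boolean combination of linear inequalities in $\lambda$ and $w$. So (C2) is in coNP.

To express (C1), let $(r_{ij},r'_{ij})$ be the $j$-th pair of $r_i$. We assert that there are $\lambda_i>0$ and values $a_{G_j}$ coming from a model such that, for each $j$,
$$g(a_{G_j})=\begin{cases}\infty&\text{if some }r'_{ij}>0,\\ \sum_i\lambda_ir_{ij}&\text{otherwise.}\end{cases}$$
The condition $g(a)=\infty$ either is false or says that $a$ is a particular endpoint of $[0,1]$. If $g$ is semialgebraic, we already have an existential sentence.

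If $e^{-g}$ is semialgebraic, substitute $t_i=e^{-\lambda_i}\in(0,1)$. The finite case becomes
$$e^{-g(a_{G_j})}=\prod_it_i^{\,r_{ij}}.$$
Repeated squaring expresses the right-hand side with polynomially many new variables. So (C1) is in $\exists\mathbb R$, and Definition 1 gives the second claim.

If $\mathcal A\subseteq\mathcal L_1$, take $g(x)=x$. Then (C1) is a linear satisfiability problem and is in NP, which gives the third claim. ∎

### A.2 Proof of Proposition 2

Call the variables in $\mathbf x$ and the constants of $\Theta$ its *parameters*. The atoms of the formula are $\mathbf x$, $\mathbf y$, an atom $s$, and an atom $\hat c$ for each parameter $c$.

If $\mathcal P$ contains $\to_s$ or $\to_l$, fix one of them and call it $\to'$. For a term $t$, form $\hat t$ by replacing each parameter $c$ by $\hat c$ and, recursively, each subterm $1-r$ by $\hat r\to' s$. Let $F$ be the $\otimes_m$-conjunction of the following rules.

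- (R1) $\neg\neg x\to x$ for each $x$ in $\mathbf x$.
- (R2) $\neg s\to0$.
- (R3) $s\to(s\otimes s)$ or $(s\oplus s)\to s$, with the operator from (i).
- (R4) $s\to y$ for each $y$ in $\mathbf y$, and $s\to\hat c$ for each parameter $c$.
- (R5) For each parameter $c$, the rule $c\to\hat c$ and one of the following, as permitted by (ii):
$$\hat c\to(c\oplus s),\qquad(\hat c\otimes_l\neg c)\to s,\qquad\hat c\to(\neg c\to' s).$$
- (R6) $\hat t\to\hat t'$ for each inequality $t\le t'$ of $\Theta$.

By (R2) and (R4), a model gives the value $1$ to all atoms outside $\mathbf x$. Conversely, every such interpretation $I$ is a model, and it gives the value $1$ to every subformula of every $\hat t$. Fix such an $I$.

Let $J$ be a witness against $I$. By (R1), it agrees with $I$ on $\mathbf x$. Since $a\otimes a\le a\le a\oplus a$ always holds, (R3) makes $J(s)$ idempotent, so $J(s)\in\{0,1\}$. If $J(s)=1$, then (R4) gives $J=I$. Hence $J(s)=0$.

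Now consider any $J$ that agrees with $I$ on $\mathbf x$ and has $J(s)=0$. It lies strictly below $I$ and satisfies the reducts of (R1)–(R4). The reduct of $c\to\hat c$ says $J(\hat c)\ge v_I(c)$. The reduct of each of the three alternatives in (R5) says $J(\hat c)\le v_I(c)$.

When these equalities hold, induction on $t$ gives
$$v_J(\hat t^{\,I})=t(I(\mathbf x),J(\mathbf y)).$$
Here we use that all constants added by the reduct of $\hat t$ equal $1$, and that $a\to'0=1-a$. So the reducts of (R6) say exactly $\Theta(I(\mathbf x),J(\mathbf y))$.

Thus $I$ is stable iff $\Theta(I(\mathbf x),\mathbf y)$ has no solution. Since $I(\mathbf x)$ is arbitrary, the proposition follows. ∎

If $\to'$ is not used, then $F$ is a program.

### A.3 Proof of Theorem 1

An *arithmetic system* is a finite set of equations of the forms $x+y=z$, $xy=z$ and $x=\frac12$, with variables ranging over $[0,1]$.

**Lemma 2.** *Solvability of arithmetic systems is $\exists\mathbb R$-hard. It is $\exists\forall\mathbb R$-hard to decide whether, for some $\mathbf x$, an arithmetic system $S(\mathbf x,\mathbf y)$ has no solution $\mathbf y$.*

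*Proof.* Write the polynomial of Fact 1 as $f^+-f^-$, where both parts have nonnegative coefficients. Let $2^k$ be the least power of two exceeding the sum of all these coefficients.

Each coefficient of $2^{-k}f^\pm$ is a sum of powers of $\frac12$, and $0$ is the solution of $o+o=o$. So $2^{-k}f^\pm$ can be computed by polynomially many sums and products, with all intermediate values in $[0,1]$. Introduce a variable for each intermediate value, and add the equation $2^{-k}f^++d=2^{-k}f^-$ with a new variable $d$. The resulting system is solvable in the new variables iff $f\le0$. Both claims follow from Fact 1. ∎

**Lemma 3.** *Suppose that $\mathcal P$ contains $\otimes_p$ and one of $\oplus_l,\otimes_l,\oplus_p,\to_s,\to_l$. Then each equation of an arithmetic system is equivalent to the solvability, in auxiliary variables, of a fixed $\mathcal P$-system that uses neither $\otimes_m$ nor $\oplus_m$.*

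*Proof.* Only $x+y=z$ needs an argument. Write $t/2$ for $\frac12\otimes_pt$.

With $\oplus_l$, use $(x/2)\oplus_l(y/2)=z/2$.

With $\otimes_l$, use
$$\tfrac12\le u,\quad\tfrac12\le v,\quad u\otimes_l\tfrac12=x/2,\quad v\otimes_l\tfrac12=y/2,\quad u\otimes_lv=z/2.$$
The first four conditions say $u=(1+x)/2$ and $v=(1+y)/2$. The last then says $x+y=z$.

With $\oplus_p$, use
$$(u\oplus_py)/2=u,\qquad(u\oplus_pz)/2=u\oplus_p(x/2).$$
The first equation says $u=(1-u)y$, whose unique solution is $u=y/(1+y)\le\frac12$. The second says $(1-u)z=u+(1-u)x$. Given the first, this is equivalent to $z=x+y$.

With $\to_s$ or $\to_l$, the operation $\oplus_p$ is given by the $\mathcal P$-term $1-((1-u)\otimes_p(1-v))$, and the previous case applies. ∎

**Proof of Theorem 1.** All upper bounds follow from Proposition 1.

*Hardness in case (c).* The set $\mathcal P$ contains a product operator and a second operator outside $\mathcal G$. The former satisfies (i) of Proposition 2. At least one of the two is different from $\otimes_p$, and it satisfies (ii).

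If $\otimes_p\in\mathcal P$, use Lemma 3 to convert an arithmetic system $S(\mathbf x,\mathbf y)$ into a $\mathcal P$-system, adding the auxiliary variables to $\mathbf y$. Lemma 2 and Proposition 2 give hardness.

Otherwise $\oplus_p\in\mathcal P$. Exchange $\otimes_p$ with $\oplus_p$ and $\otimes_l$ with $\oplus_l$ in $\mathcal P$, and build a system $\Theta$ for the resulting set as before. In $\Theta$, exchange these operators back, replace each constant $c$ by $1-c$, and reverse all inequalities. The result is a $\mathcal P$-system that holds at $(1-\mathbf x,1-\mathbf y)$ iff $\Theta$ holds at $(\mathbf x,\mathbf y)$. Apply Proposition 2 to it.

*Hardness in case (b).* Let $K$, $K_1$ and $K_2$ be as in Definition 1, and fix an input $w$. By Lemma 2, each $z$ yields in polynomial time an arithmetic system $S_z$ that is solvable iff $(w,z)\in K_1$. We may assume that all $S_z$ use variables among $x_1,\dots,x_n$, with $n$ polynomial in $|w|$.

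Introduce a Boolean variable $\beta_e$ for each of the $O(n^3)$ possible equations $e$ in these variables. The condition
$$(w,z)\in K_2\quad\text{and}\quad\{e:\beta_e=1\}=S_z$$
is in coNP. The Cook–Levin construction expresses it as $\forall\gamma\,D(z,\beta,\gamma)$, where $\gamma$ is a list of Boolean variables and $D$ is in disjunctive normal form. Thus $w\in K$ iff there are $z,\beta$ such that $\{e:\beta_e=1\}$ is solvable and $\forall\gamma\,D(z,\beta,\gamma)$ holds.

By Lemma 3, each $e$ is expressed by a system $\Theta_e$ over $\otimes_p,\oplus_p$ with its own auxiliary variables. One of these two operators is in $\mathcal A$, and the other is its De Morgan dual. So the terms of $\Theta_e$ can be written as formulas over $\mathcal A$.

Regard all variables as atoms, and add atoms $s$ and $\bar\gamma_j$. Let $F$ be the $\otimes_m$-conjunction of:

1. $\neg\neg p\to p$ for every atom $p$ other than $s,\gamma_j,\bar\gamma_j$;
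2. $\neg(b\otimes_m\neg b)$ for every $b$ in $z,\beta$;
3. $\neg\neg(\beta_e\to(t\to t'))$ for every $e$ and every inequality $t\le t'$ of $\Theta_e$;
4. $\neg s\to0$ and, for every $j$, the rules $s\to\gamma_j$, $\ s\to\bar\gamma_j$ and $(\gamma_j\to s)\to\bar\gamma_j$;
5. $\tilde T\to s$ for every disjunct $T$ of $D$, where $\tilde T$ is the $\otimes_m$-conjunction of the literals of $T$, with $\bar\gamma_j$ in place of $\neg\gamma_j$.

Outside negation, $F$ uses only $\mathcal B$. Its models are the interpretations in which $s$ and all $\gamma_j,\bar\gamma_j$ have value $1$, the atoms $z,\beta$ are Boolean, and $\Theta_e$ holds whenever $\beta_e=1$. It remains to show that there is a witness against such a model $I$ iff some assignment to $\gamma$ falsifies $D(I(z),I(\beta),\gamma)$.

Given a falsifying assignment, let $J$ follow it on $\gamma$. Put $J(\bar\gamma_j)=1-J(\gamma_j)$ and $J(s)=0$, and let $J$ agree with $I$ elsewhere. Under $J$, the reduct of $\gamma_j\to s$ has value $J(\bar\gamma_j)$, and the reduct of each $\tilde T$ has value $0$. So $J$ is a witness.

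Conversely, let $J$ be a witness. It agrees with $I$ on the atoms in item 1. Also $J(s)<1$, since otherwise item 4 gives $J=I$. Declare $\gamma_j$ true iff $J(\gamma_j)>J(s)$. If $\gamma_j$ is false, the reduct of $\gamma_j\to s$ has value $1$, so $J(\bar\gamma_j)=1$. Hence the translation of every true literal has value $1$ under $I$, and its reduct has value greater than $J(s)$ under $J$. A true disjunct would therefore violate the reduct of item 5. So the assignment falsifies $D$.

*Hardness in case (a).* Start from a quantified Boolean formula $\exists z\forall\gamma\,D$ with $D$ in disjunctive normal form, and use the same construction without item 3. ∎

### A.4 Proof of Theorem 2

Membership follows from Proposition 1. For hardness, take an arithmetic system $S(\mathbf x,\mathbf y)$. Replace $x=\frac12$ by two inequalities, and replace $x+y=z$ by
$$x\oplus_ly\le z,\qquad z\le x\oplus_ly,\qquad x\otimes_ly\le0.$$
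Using new variables $x',y'$, replace $xy=z$ by
$$x\otimes_py\le z,\qquad1\le x\oplus_lx',\qquad1\le y\oplus_ly',\qquad z\otimes_l\bigl(x'\oplus_l(x\otimes_py')\bigr)\le0.$$
The two middle inequalities say $x'\ge1-x$ and $y'\ge1-y$. They imply $x'\oplus_l(x\otimes_py')\ge1-xy$, so the last inequality gives $z\le xy$. Conversely, if $z=xy$, then $x'=1-x$ and $y'=1-y$ satisfy all four.

Every right-hand side is a variable, a constant, or the $\oplus_l$-sum of two variables. Apply the construction of Section A.2, choosing $(s\oplus_ls)\to s$ in (R3) and $(\hat c\otimes_l\neg c)\to s$ in (R5). The result is a program of the required form, and Lemma 2 gives hardness. ∎

### A.5 Proof of Theorem 3

For an arithmetic system $S(\mathbf x,\mathbf y)$, let $R$ be the sum of the squared differences between the two sides of its equations. Put
$$\rho(S)=\max_{\mathbf x}\min_{\mathbf y}R(\mathbf x,\mathbf y).$$
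By compactness, $\rho(S)>0$ iff, for some $\mathbf x$, the system has no solution $\mathbf y$.

**Lemma 4.** *There is a polynomial $p$ such that $\rho(S)>0$ implies $\rho(S)\ge2^{-2^{p(|S|)}}$.*

*Proof.* The formula $\exists\mathbf x\forall\mathbf y\,(R\ge t)$, with quantifiers restricted to $[0,1]$, defines $(-\infty,\rho(S)]$. Its endpoint is a root of a nonzero polynomial in the quantifier-free formula of Fact 2. By Cauchy's bound, a nonzero root of a nonzero integer polynomial with $b$-bit coefficients has absolute value at least $2^{-b-1}$. ∎

**Proof of Theorem 3.** An algebraic t-norm is semialgebraic and is linear in its admissible generator. So both upper bounds follow from Proposition 1.

For hardness, let $g$ and $h$ be smooth generators of distinct t-norms $\otimes_1,\otimes_2\in\mathcal T$. Proposition 2 applies, with $\otimes_1$ for (i) and $\oplus_m$ for (ii), and it produces a program. By Lemma 2, it suffices to construct from $S$ a $(\mathcal G\cup\mathcal T)$-system $\Theta(\mathbf X,\mathbf Y)$ that is unsolvable for some $\mathbf X$ iff $\rho(S)>0$.

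*Step 1: two additions.* The function $\psi=h\circ g^{-1}$ is $C^3$ on $(0,g(0))$, has positive derivative, and tends to $0$ at $0$. If $\psi''$ vanished identically, then $h$ would be a positive multiple of $g$, and the t-norms would coincide. So $\psi''(g(c))\ne0$ for some rational $c\in(0,1)$.

Define the *size* of $x\in[c/2,c]$ as $\ell(x)=g(x)-g(c)$. This is a decreasing bijection onto an interval $[0,\delta_0]$. Put $\phi(a)=\psi(g(c)+a)-h(c)$. Then
$$h(x)-h(c)=\phi(\ell(x)),\qquad\phi(0)=0,\qquad\phi'(0)>0,\qquad\phi''(0)\ne0.$$

For $x,y,z\in[c/2,c]$, consider the equations $c\otimes_id=x$ and $y\otimes_id=z$ in an auxiliary variable $d\in[0,1]$. Since $x,z>0$, no truncation occurs in the t-norm. For $i=1$ and $i=2$, respectively, the equations are therefore solvable iff
$$\ell(z)=\ell(x)+\ell(y),\qquad\qquad\phi(\ell(z))=\phi(\ell(x))+\phi(\ell(y)).$$
Hence a system can have variables for sizes in $[0,\delta_0]$, compare them, and impose these two kinds of sum. We describe $\Theta$ in these terms.

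*Step 2: an approximate product.* The function
$$\Delta(a,b)=\phi^{-1}(\phi(a)+\phi(b))-a-b$$
is $C^3$ near the origin and vanishes on both axes. Its mixed second derivative at the origin is $-\phi''(0)/\phi'(0)$. Let $\kappa>0$ be the absolute value of this number, and put $\mu=|\Delta|$.

Integrating the mixed derivative over $[0,a]\times[0,b]$ gives constants $M,\delta>0$ such that, on $[0,\delta]^2$, the function $\Delta$ does not change sign and
$$|\mu(a,b)-\kappa ab|\le M\,ab\,(a+b).\tag{1}$$
Decrease $\delta$ so that $4\kappa\delta\le1$ and, on $[0,\delta]^2$, both $a+b$ and $a+b+\Delta(a,b)$ lie in $[0,\delta_0]$ and
$$\tfrac12\kappa ab\le\mu(a,b)\le2\kappa ab.\tag{2}$$
In particular, $\mu(a,b)\le\delta/2$ there.

For $a,b\in[0,\delta]$, a fixed system defines $\mu(a,b)$ exactly. It forms the two sums of Step 1 and requires the smaller one plus $\mu(a,b)$ to equal the larger one.

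*Step 3: a small unit and a tolerance.* Let $\varepsilon_0\in(0,\delta]$ be the size of a fixed rational constant, and let $\varepsilon_{i+1}=\mu(\varepsilon_i,\varepsilon_i)$. By (2),
$$0<2\kappa\varepsilon_i\le2^{-2^i}.$$
For an integer $k$, put $\eta=\varepsilon_k$, $\ \varepsilon=\varepsilon_{k+1}$ and $\tau=\mu(\varepsilon_{k+2},\eta)$. A system with $O(k)$ inequalities defines these sizes. Again by (2),
$$\varepsilon\le2\kappa\eta^2,\qquad\tfrac14\kappa^2\varepsilon^2\eta\le\tau\le4\kappa^2\varepsilon^2\eta.\tag{3}$$

Let $m$ be the number of equations in $S$. Choose $k$, polynomial in $|S|$, so that
$$\eta\le\frac{\kappa}{32M}\qquad\text{and}\qquad m\,\bigl(4\cdot2^{-2^k}\bigr)^2<2^{-2^{p(|S|)}}.\tag{4}$$
The first condition and (3) give $4M\varepsilon^3\le\tau$.

*Step 4: simulating $S$.* Represent each variable $v$ of $S$ by a size $a_v\in[0,\varepsilon]$, read as $v=a_v/\varepsilon$. Replace $x+y=z$ by $a_x+a_y=a_z$, and replace $x=\frac12$ by $a_x+a_x=\varepsilon$. These replacements are exact. Replace $xy=z$ by
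$$\mu(a_x,a_y)\le\mu(a_z,\varepsilon)+\tau,\qquad\mu(a_z,\varepsilon)\le\mu(a_x,a_y)+\tau.\tag{5}$$
The sums in (5) are at most $\delta$, so they are sizes. By (1),
$$\bigl|\mu(a_x,a_y)-\mu(a_z,\varepsilon)-\kappa\varepsilon^2(xy-z)\bigr|\le4M\varepsilon^3\le\tau.$$
Thus $xy=z$ implies (5). Conversely, (5) and (3) imply
$$|xy-z|\le\frac{2\tau}{\kappa\varepsilon^2}\le8\kappa\eta\le4\cdot2^{-2^k}.\tag{6}$$

Finally, let $E$ be the variable of size $\varepsilon$. For each $x_i$ in $\mathbf x$, take an unrestricted variable $X_i\in[0,1]$, and require the variable of size $a_{x_i}$ to equal
$$(X_i\otimes_mc)\oplus_mE.$$
Each $\mathbf X$ then determines a point $\mathbf x$ of the unit cube, and every point arises in this way. All other variables form $\mathbf Y$. This completes $\Theta$. Its constants depend only on the two t-norms, so the construction takes polynomial time.

*Step 5: correctness.* If $\rho(S)=0$, every $\mathbf x$ extends to a solution of $S$. Hence every $\mathbf X$ extends to a solution of $\Theta$.

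If $\rho(S)>0$, choose $\mathbf X$ so that $\mathbf x$ attains the maximum in $\rho(S)$. By (4), (6) and Lemma 4, a solution of $\Theta$ would give a point $\mathbf y$ with $R(\mathbf x,\mathbf y)<\rho(S)$. This is impossible, so $\Theta$ has no solution for this $\mathbf X$. ∎
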